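# Absolute value equations associated with circular cones: solution maps and a converse to the singular value condition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Absolute value equations; Circular cone; Singular value condition; Matrix pencil; Generalized Newton method

## Abstract

The usual hypothesis for an absolute value equation $Ax+B|x|=b$ over circular cones is the singular value condition $\sigma_{\min}(A)>\sigma_{\max}(B)$. We determine which maps can be obtained from such equations when the right-hand side depends affinely on a parameter and the output depends linearly on the solution. They are exactly the continuous maps whose components are uniformly conditioned eigenvalues of affine matrix pencils. The same maps are obtained from three-dimensional cones of any one angle with $\sigma_{\max}(B)/\sigma_{\min}(A)$ arbitrarily small. It follows that the singular value condition becomes necessary and sufficient for unique solvability with Lipschitz dependence on $b$, once auxiliary variables are allowed. Every equation with this solvability property, over circular or positive semidefinite cones, lifts to a circular cone equation on which the undamped generalized Newton method converges globally linearly and locally quadratically. The lifts are finite and exact, but we give no bound on their dimension.

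## 1. Introduction

We consider the absolute value equation associated with circular cones (CCAVE),

$$Ax+B|x|=b, \tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute value, recalled in Section 2, is taken with respect to a Cartesian product of cones

$$\mathcal L_\theta^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}\mid \|x_2\|\le x_1\tan\theta\},\qquad 0<\theta<\tfrac{\pi}{2}.$$

One-dimensional factors give the standard absolute value equation (AVE) [17,21], and $\theta=\pi/4$ gives the second-order cone equation of [9].

Miao, Yang and Hu [18] showed that (1) is equivalent to a circular cone complementarity problem, and extended Mangasarian's generalized Newton method [16] to it. Their iteration is well defined under the *singular value condition*

$$\sigma_{\min}(A)>\sigma_{\max}(B), \tag{2}$$

and converges under further assumptions. Related convergence theorems for projection equations also use norm bounds [1,3]. Condition (2) is not necessary for unique solvability; see [8] for AVEs and [24] for the solvability theory over one second-order cone. Nor does it prevent the Newton iteration from cycling [6].

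It is therefore natural to ask which problems can be written in the form (1) so that (2) holds, and which can be written so that the Newton method converges globally. For AVEs both questions have the same answer. Solution maps are continuous and piecewise affine, and every such map has a max–min formula [19], hence a triangular abs-normal form [6].

For nonpolyhedral cones, the closest results we know concern conic representations of convex sets and monotone operators. Juditsky and Nemirovski [11] developed a calculus for the latter. Scheiderer [22] proved that compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature are second-order cone representable. Fawzi [5] proved that the cone of $3\times3$ positive semidefinite matrices is not. Representations of this kind do not require the auxiliary variables to be unique or stable, whereas (2) forces both.

In this paper we answer both questions for circular cones (Theorem 2.1). The answer is again a single class of maps, namely the continuous maps whose components are uniformly conditioned eigenvalues of affine pencils. This class contains the solution map of every equation (1) that is uniquely solvable for all $b$ with Lipschitz dependence on $b$, even when positive semidefinite factors are present. It also contains the eigenvalues of symmetric matrices and, on boxes, all continuous piecewise polynomial functions. It does not contain every Lipschitz, strongly semismooth, semialgebraic function.

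The proof combines Gaussian elimination with Hironaka's principalization of ideals, and borrows several ideas. The reduction to pairs of ultrafilters follows Madden's approach to the Pierce–Birkhoff problem [15], and the role of connectedness there was developed in [14]. The operation $pq/r$ with $|p|,|q|\le r$, and its relation to divided differences, come from the theory of Arf rings [13]. Lemma 3.3 is a variant of the zigzag argument for dominions [10]. Our two-point kernels are related to the tensor evaluation used in [22].

Section 2 contains the definitions, the main theorem and the tools we quote. Section 3 studies secants of the absolute value function and proves that the eigenvalue condition is necessary. Section 4 constructs the basic operations from three-dimensional cones, and Section 5 proves sufficiency. Consequences for solvability and for the generalized Newton method are drawn in Section 6.

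## 2. Preliminaries

Vector norms are Euclidean and matrix norms are spectral. For a closed convex cone $\mathcal K$, let $x_+$ be the projection of $x$ onto $\mathcal K$ and $x_-$ the projection of $-x$ onto the dual cone $\mathcal K^*$. Then $x=x_+-x_-$, and

$$|x|:=x_++x_-=2x_+-x.$$

This map is positively homogeneous and nonexpansive, and it acts blockwise on products of cones.

For $\mathcal K=\mathcal L_\theta^m$ we have $|x|=x$ on $\mathcal K$ and $|x|=-x$ on $-\mathcal K^*$. Put $\rho=\|x_2\|$ and $e=x_2/\rho$. On the remaining region $-\rho\tan\theta<x_1<\rho\cot\theta$, the projection is $x_+=(x_1\cos\theta+\rho\sin\theta)(\cos\theta,e\sin\theta)$ [25]. Hence

$$|x|=\big(x_1\cos2\theta+\rho\sin2\theta,\ \ x_1e\sin2\theta-x_2\cos2\theta\big). \tag{3}$$

We call a cone *admissible* if it is a finite product of circular cones, of any dimensions and angles, and cones of real positive semidefinite matrices. Eq. (1) is *well posed* if $x\mapsto Ax+B|x|$ is a bijection with Lipschitz inverse. A *box* is a product of compact intervals of positive length.

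**Definition 2.1.** A map $f:\mathbb R^d\to\mathbb R^p$ is *represented* by the equation

$$Ax+B|x|=Qu+b$$

if this equation has exactly one solution $x(u)$ for each $u\in\mathbb R^d$, and $f(u)=Cx(u)$ for a fixed matrix $C$.

**Definition 2.2.** A function $h$ is a *uniformly conditioned eigenvalue* on $\Omega\subseteq\mathbb R^d$ if there are an affine map $M:\mathbb R^d\to\mathbb R^{k\times l}$, a matrix $E\in\mathbb R^{k\times l}$ and a constant $\gamma$ with the following property. For each $u\in\Omega$ there are vectors $X,Y$ of norm at most $\gamma$ such that

$$X^T\big(M(u)+h(u)E\big)=0,\qquad \big(M(u)+h(u)E\big)Y=0,\qquad X^TEY=1. \tag{4}$$

The pencil may be singular, and $X,Y$ need not depend continuously on $u$. When $E=I$ and the eigenvalue is simple, $\|X\|\,\|Y\|$ is its usual condition number.

**Theorem 2.1.** *For a map $f:\mathbb R^d\to\mathbb R^p$, the following are equivalent.*

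1. *$f$ is represented by a CCAVE satisfying (2).*
2. *$f$ is represented by a well-posed equation over an admissible cone.*
3. *$f$ is continuous, and each of its components is a uniformly conditioned eigenvalue on $\mathbb R^d$.*
4. *For every $\theta\in(0,\pi/2)$ and $\varepsilon\in(0,1)$, $f$ is represented by a CCAVE over a finite power of $\mathcal L_\theta^3$ with $A=I$ and $\|B\|<\varepsilon$.*

Statement 4 clearly implies statement 1. Statement 1 implies statement 2 by the contraction principle. The other two implications are proved in Sections 3 and 5.

**Lemma 2.1.**

(a) *For fixed $u$, at most $\operatorname{rank}E$ values of $h(u)$ admit vectors satisfying (4).*

(b) *Suppose that $h$ is continuous on $\Omega$ and is a uniformly conditioned eigenvalue on each of finitely many subsets whose union is dense in $\Omega$. Then it is one on $\Omega$.*

(c) *A continuous uniformly conditioned eigenvalue on a box extends to a continuous one on $\mathbb R^d$.*

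**Proof.** (a) For distinct values $\lambda,\mu$, (4) gives $(\lambda-\mu)X_\lambda^TEY_\mu=0$. Thus the matrix $(X_\lambda^TEY_\mu)_{\lambda,\mu}$ is the identity.

(b) Take the direct sum of the pencils and pad $X,Y$ with zeros. At the remaining points, pass to convergent subsequences of the bounded vectors.

(c) Compose with the projection onto the box, which is affine on each of $3^d$ polyhedra, and apply (b). □

We use standard facts about semialgebraic sets [4]. An ultrafilter $\alpha$ of semialgebraic subsets of $\mathbb R^d$ is *generic* if all its members have interior points. Every bounded semialgebraic function on a member of $\alpha$ has a limit along $\alpha$.

**Lemma 2.2.** *Let $\Omega$ be $\mathbb R^d$ or a box. Choose a member $U_\alpha\subseteq\Omega$ of each generic ultrafilter $\alpha$ containing $\Omega$. Then finitely many $U_\alpha$ have dense union in $\Omega$.*

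**Proof.** Otherwise the complements in $\Omega$ of the $U_\alpha$ and of the nowhere dense semialgebraic sets have the finite intersection property. An ultrafilter containing them is generic and omits its own chosen member, which is impossible. □

A *Nash germ* is the germ of an analytic semialgebraic function. Nash germs are closed under composition, under the implicit function theorem, and under division when the quotient is analytic. We quote two classical results.

**Theorem A** (Artin–Mazur [2]; see [4, Chapter 8]). *Let $\varphi$ be a Nash germ at $0\in\mathbb R^d$. There is a polynomial map $P:\mathbb R^d\times\mathbb R^m\to\mathbb R^m$, with $P(0,0)=0$ and $\partial_wP(0,0)$ invertible, such that $\varphi-\varphi(0)$ is the first component of the local solution $w(y)$ of $P(y,w)=0$, $w(0)=0$.*

**Theorem B** (Hironaka [7]; in this form, the resolution of a marked ideal with mark one [12, Chapter 3], [23]). *Consider a nonzero ideal sheaf and a simple normal crossing divisor on a smooth irreducible variety over $\mathbb R$. There is a finite sequence of blow-ups with the following properties.*

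- *Each center is smooth, has simple normal crossings with the current divisor, and lies in the zero set of the current ideal. Centers of codimension one are allowed.*
- *The next divisor consists of the strict transform of the current one and the exceptional divisor.*
- *The next ideal is the pullback of the current one, divided once by the ideal of the exceptional divisor.*
- *The last ideal is the unit ideal.*

## 3. Secant properties of the absolute value function

Fix a generic ultrafilter $\alpha$ on $\mathbb R^d$. Functions in this section are semialgebraic and defined on a member $U\in\alpha$, which may be shrunk. For $(u,v)\in U\times U$ we write $g=g(u)$, $g'=g(v)$ and $\Delta g=g-g'$.

A *kernel* is a finite sum $k(u,v)=\sum_i\xi_i(u)\eta_i(v)$ with all $\xi_i,\eta_i$ bounded. Put $\lim k=\sum_i\lim_\alpha\xi_i\,\lim_\alpha\eta_i$. By shrinking $U$, we can make $k$ uniformly close to $\lim k$ on $U\times U$.

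Given $s=(s_1,\dots,s_m)$, call $g$ *$s$-regular at $\alpha$* if there are kernels with

$$k_0\,\Delta g=\sum_{j=1}^m k_j\,\Delta s_j\quad\text{on }U\times U,\qquad \lim k_0\ne0. \tag{5}$$

A vector or matrix is $s$-regular if its entries are. An $s$-regular function satisfies $|\Delta g|=O(\|\Delta s\|)$ on some member of $\alpha$.

Clearing denominators shows that $s$-regular functions form a vector space and that regularity is transitive. Products of bounded $s$-regular functions are $s$-regular, since $\Delta(pq)=p\Delta q+q'\Delta p$. Moreover,

$$\Delta\Big(\frac{pq}{r}\Big)=\frac pr\,\Delta q+\frac{q'}{r'}\,\Delta p-\frac pr\,\frac{q'}{r'}\,\Delta r. \tag{6}$$

So $pq/r$ is $s$-regular whenever $p,q,r$ are $s$-regular and $p/r$, $q/r$ are bounded.

**Lemma 3.1.** *Let $x:U\to\mathbb R^n$, and take $|x|$ with respect to an admissible cone. After shrinking $U$, there is $s:U\to\mathbb R^n$ such that $x$ and $|x|$ are $s$-regular and $\|\Delta s\|=O(\|\Delta x\|)$.*

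**Proof.** It suffices to treat one factor. For a circular cone take $s=x$. We may assume that $x$ stays in one of the three regions of Section 2, and only the region of (3) needs an argument. There

$$(1+\langle e,e'\rangle)\,\Delta\rho=\langle e+e',\Delta x_2\rangle,$$

and the kernel on the left has limit $2$. Thus $\rho$ is $x$-regular. By (6), so is $x_1e=x_1x_2/\rho$, and hence so is $|x|$.

For a semidefinite factor of order $m$, the matrices $Z=x_+$ and $W=x_-$ are positive semidefinite with $ZW=0$. We show by induction on $m$ that any such pair has a map $s$, with $m(m+1)/2$ components, such that $(Z,W)$ is $s$-regular and $s$ is $(Z,W)$-regular.

If $Z=W=0$ on a member of $\alpha$, take $s=0$. Otherwise, shrink $U$, permute indices and possibly exchange $Z$ and $W$, so that $Z_{11}>0$ is the largest diagonal entry of the two matrices. It then bounds the modulus of every entry of both.

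Partition off the first index and put $\widehat Z=Z_{22}-Z_{21}Z_{12}/Z_{11}$. From $ZW=0$ we get

$$W_{12}=-Z_{12}W_{22}/Z_{11},\qquad W_{11}=-Z_{12}W_{21}/Z_{11},\qquad \widehat ZW_{22}=0.$$

The matrices $\widehat Z$ and $W_{22}$ are positive semidefinite, so the induction hypothesis gives a map $\widehat s$ for them. By (6), $s=(Z_{11},Z_{12},\widehat s)$ has both regularity properties. Finally, $Z$ and $W$ are Lipschitz functions of $x$. □

**Lemma 3.2.** *Suppose that $s:U\to\mathbb R^d$ satisfies $\|\Delta s\|=O(\|\Delta u\|)$ and that the identity map $u$ is $s$-regular. Then $s$ is $u$-regular.*

**Proof.** Write $k_0\Delta u=K\Delta s$, where $K$ is a $d\times d$ matrix of kernels and $\lim k_0\neq0$. Suppose that $c^T\lim K=0$ for a unit vector $c$. After shrinking $U$, we get $|c^T\Delta u|\le\frac12\|\Delta u\|$ on $U\times U$. This is impossible because $U$ contains a ball. Hence $\lim\det K\ne0$, and $(\det K)\Delta s=k_0\operatorname{adj}(K)\Delta u$. □

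**Lemma 3.3.** *If $h$ is $u$-regular at $\alpha$, then it is a uniformly conditioned eigenvalue on a member of $\alpha$.*

**Proof.** Write (5) as $k_0\Delta h+\sum_jk_j\Delta u_j=0$. Let the entries of $X(u)$ be a basis of the span of the left factors of these kernels, viewed as functions on $U$. Define $Y(v)$ in the same way from the right factors. Both vectors are bounded, and the values of each span its whole coordinate space.

There are constant matrices with $k_0=X(u)^TEY(v)$ and $k_j=X(u)^TM_jY(v)$. For $N(u)=\sum_ju_jM_j+h(u)E$, the identity becomes

$$X(u)^TN(u)Y(v)=X(u)^TN(v)Y(v). \tag{7}$$

Choose points $v_i$ such that the $Y(v_i)$ form a basis, and define a constant matrix $N_0$ by $N_0Y(v_i)=N(v_i)Y(v_i)$. Taking $v=v_i$ in (7) gives $X(u)^T(N(u)-N_0)=0$ for all $u$. Substituting this into (7) and varying $u$ gives $(N(v)-N_0)Y(v)=0$ for all $v$.

On a smaller member of $\alpha$, the function $X(u)^TEY(u)=k_0(u,u)$ is bounded away from zero. Dividing $Y$ by it yields (4). □

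**Proposition 3.1.** *Let $\Omega$ be $\mathbb R^d$ or a box, and write $u=(u_1,u_2)\in\mathbb R^{d-n}\times\mathbb R^n$. Let $F$ be a polynomial map, assumed affine if $\Omega=\mathbb R^d$. Suppose that $x:\Omega\to\mathbb R^n$ is Lipschitz and semialgebraic, and that over an admissible cone*

$$F\big(u_1,x(u),|x(u)|\big)=u_2\qquad(u\in\Omega). \tag{8}$$

*Then every linear function of $x(u)$ is a uniformly conditioned eigenvalue on $\Omega$.*

**Proof.** Fix a generic $\alpha$ containing $\Omega$, and take $s$ from Lemma 3.1. The map $(u_1,s)$ has $d$ components and is Lipschitz on a member of $\alpha$. By (8), $u$ is $(u_1,s)$-regular. Lemma 3.2 shows that $s$, and therefore $x$, is $u$-regular. Now apply Lemmas 3.3, 2.2 and 2.1(b). □

**Proof of Theorem 2.1, 2 ⇒ 3.** The inverse of $x\mapsto Ax+B|x|$ is Lipschitz and semialgebraic. Apply Proposition 3.1 to it with $d=n$, and substitute the right-hand side $Qu+b$ into the resulting pencils. □

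## 4. Operations realized by three-dimensional circular cones

Fix $\theta\in(0,\pi/2)$ and $\varepsilon\in(0,1)$. Let $\mathcal G$ be the class of maps, between Euclidean spaces of any dimensions, of the form

$$g(u)=R|x|+Du+c,\qquad x=S|x|+Qu+b,\qquad\|S\|<\varepsilon, \tag{9}$$

where the cone is a finite power of $\mathcal L_\theta^3$. These maps are defined everywhere and continuous.

**Lemma 4.1.**

(a) *$\mathcal G$ contains the affine maps and the scalar absolute value. It is closed under pairing and composition, hence under linear combinations, maxima and minima.*

(b) *If $g(w,u)$ belongs to $\mathcal G$ and has the dimension of $w$, then for all small $\delta>0$ the equation $w=g(\delta w,u)$ has a unique solution for every $u$. This solution belongs to $\mathcal G$.*

(c) *Every member of $\mathcal G$ is represented over a power of $\mathcal L^3_\theta$ with $A=I$ and $\|B\|<\varepsilon$.*

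**Proof.** (a) We have $|(a,0,0)|=(|a|,0,0)$, and pairing uses block diagonal matrices. For a composition $g_2\circ g_1$, multiply the unknown of the second system by $\delta>0$. By positive homogeneity the combined system has the form (9) with matrix

$$\begin{bmatrix}S_1&0\\ \delta Q_2R_1&S_2\end{bmatrix},$$

whose norm is less than $\varepsilon$ for small $\delta$.

(b) Let $Q_1,D_1$ be the blocks of $Q,D$ acting on $w$. Eliminating $w$ gives an equivalent system (9) with matrix $S+\delta Q_1(I-\delta D_1)^{-1}R$. Its norm is less than $\varepsilon$ for small $\delta$.

(c) Append the unknown $\widetilde x=\delta(R|x|+Du+c)$, padded with zeros to fill three-dimensional blocks. For small $\delta$ the norm bound persists, and $g$ is read from $\widetilde x/\delta$. □

**Lemma 4.2.** *There is $\mu\in\mathcal G$ such that $\mu(a,b,c)=ab/c$ whenever $c>0$ and $|a|,|b|\le c$.*

**Proof.** For $(a,p)\in\mathbb R\times\mathbb R^2$, let $|(a,p)|_2$ denote the last two components of $|(a,p)|$, and set

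$$\Gamma(a,p)=\frac{|(a,p)|_2+p\cos2\theta}{\sin2\theta}.$$

Then $\Gamma\in\mathcal G$. By (3), $\Gamma(a,p)=ap/\|p\|$ when $|a|<\kappa\|p\|$, where $\kappa=\min\{\tan\theta,\cot\theta\}$.

Let $T$ be the rotation of $\mathbb R^2$ through $\pi/2$. By Lemma 4.1(b), for a fixed small $\delta$ the equation

$$p=(c,0)+T\,\Gamma(b,\delta p) \tag{10}$$

has a unique solution $p(b,c)$, and $p\in\mathcal G$.

Let $c>0$ and $|b|\le\eta c$ with $\eta>0$ small, and put $\chi=\arcsin(b/c)$. The vector $p=c\cos\chi\,(\cos\chi,\sin\chi)$ satisfies $|b|<\kappa\delta\|p\|$. For this vector, the right-hand side of (10) is $(c-b\sin\chi,\ b\cos\chi)=p$. Thus it equals $p(b,c)$.

If also $|a|\le\eta c$, the second component of $\Gamma(a,p(b,c))$ is $a\sin\chi=ab/c$. Evaluate this function at $(\eta a,\eta b,c)$ and divide by $\eta^2$. □

**Lemma 4.3.** *For every Nash germ $\varphi$ at $0\in\mathbb R^d$, there is $H\in\mathcal G$ such that $H(t,ty)=t\varphi(y)$ for all $t>0$ and all $y$ in a fixed neighborhood of $0$.*

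**Proof.** Take $P$ from Theorem A and put $p(y,w)=w-\partial_wP(0,0)^{-1}P(y,w)$. Then $w(y)=p(y,w(y))$. Every monomial of $p$ contains either a factor $y_i$ or two factors $w_j,w_k$.

For each monomial we build a function of independent variables $(W,t,Z,t_1,t_2)$. Start from $Z_i$ in the first case and from $\mu(W_j,W_k,t_2)$ in the second. For each remaining factor $y_i$ apply $a\mapsto\mu(a,Z_i,t)$. For each remaining factor $w_j$ apply $a\mapsto\mu(a,W_j,t_1)$. Combining these functions with the coefficients of $p$ gives a map $g\in\mathcal G$.

Let $0<\delta<1$, $t>0$ and $|y_i|,|w_j|\le\delta$. At the point $(\delta tw,t,ty,\delta t,\delta^2t)$, all intermediate values $a$ satisfy $|a|\le\delta t$, and each use of $\mu$ is within the range of Lemma 4.2. Therefore

$$g(\delta tw,t,ty,\delta t,\delta^2t)=t\,p(y,w).$$

The map $g$ does not depend on $\delta$. By Lemma 4.1, for a fixed small $\delta$ the unique solution $V(t,Z)$ of

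$$V=g(\delta V,t,Z,\delta t,\delta^2t)$$

belongs to $\mathcal G$. Uniqueness gives $V(t,ty)=t\,w(y)$ for small $y$. Take $H=\varphi(0)t+V_1$. □

## 5. Representation of uniformly conditioned eigenvalues

Let $h:\mathbb R^d\to\mathbb R$ be continuous and satisfy Definition 2.2. We prove that $h\in\mathcal G$.

Call an ordered pair $(\alpha,\beta)$ of generic ultrafilters, possibly equal, *settled* if some $g\in\mathcal G$ satisfies $g\ge h$ on a member of $\alpha$ and $g\le h$ on a member of $\beta$. The main task is to show that every pair is settled.

**Lemma 5.1.** *Let $a\in\mathcal G$ be scalar and $q\in\mathcal G$ vector valued. Suppose that $q\neq0$ and $|h-a|\le C\|q\|$ on a member of $\alpha$ and on a member of $\beta$. If $q/\|q\|$ has different limits $\omega_\alpha,\omega_\beta$ along them, then $(\alpha,\beta)$ is settled.*

**Proof.** Put $\ell=\langle\omega_\alpha-\omega_\beta,q\rangle$ and $c=\frac12(1-\langle\omega_\alpha,\omega_\beta\rangle)>0$. Then $\ell\ge c\|q\|$ on a member of $\alpha$ and $\ell\le-c\|q\|$ on a member of $\beta$. Take $g=a+(C/c)\ell$. □

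A *chart* consists of the following data:

- a set $J$ of *boundary indices*, which defines the convex sets
$$O_\delta=\{y\in\mathbb R^d\mid\|y\|<\delta,\ y_i>0\text{ for }i\in J\};$$
- a semialgebraic homeomorphism $\pi$ of $O_\delta$ onto an open subset of $\mathbb R^d$, through which we identify functions of $y$ and of $u=\pi(y)$;
- a positive function $t$ such that $t,ty_1,\dots,ty_d$ agree on $\pi(O_\delta)$ with members of $\mathcal G$.

The radius $\delta$ may be decreased at any time. The chart *carries* $\alpha$ if $\pi(O_\delta)\in\alpha$ for every small $\delta$. Lemma 4.3 gives

$$t\varphi(y)\ \text{ agrees on the chart with a member of }\mathcal G\text{, for every Nash germ }\varphi. \tag{11}$$

In particular, a Nash change of coordinates at $0$ that keeps the boundary coordinates gives another chart with the same $t$.

The next lemma rests on a match between two operations. A blow-up multiplies $t$ by one exceptional coordinate, and Theorem B divides the ideal by that same coordinate.

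**Lemma 5.2.** *Consider a chart carrying $\alpha$ and $\beta$. Let $\Phi$ be a matrix of Nash germs, not identically zero, with $\Phi(0)=0$. Suppose that for some $a\in\mathcal G$,*

$$|h-a|\le C\,t\,\|\Phi(y)\| \tag{12}$$

*on the chart. If $(\alpha,\beta)$ is not settled, there is a chart $(\widetilde y,\widetilde t)$, contained in the given one and carrying $\alpha$ and $\beta$, such that*

$$y=\psi(\widetilde y),\qquad \widetilde t=m(\widetilde y)\,t,\qquad \Phi(\psi(\widetilde y))=m(\widetilde y)\,\widetilde\Phi(\widetilde y).$$

*Here $\psi,m,\widetilde\Phi$ are Nash germs with $\psi(0)=0$, $m(0)=0$ and $\widetilde\Phi(0)\ne0$.*

**Proof.** Apply Theorem A to the entries of $\Phi$. They become regular functions near a real point of a smooth irreducible variety on which $y$ is an étale coordinate system. Apply Theorem B to the ideal they generate and to the divisor $\prod_{i\in J}y_i=0$.

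We follow one real point through the blow-ups, ignoring those whose centers miss it. At each step we keep a chart centered at that point and carrying $\alpha$ and $\beta$. Its boundary coordinates define the current divisor, and (12) holds for generators $\Phi$ of the current ideal.

Suppose that the next center passes through the point. By the normal crossing condition, we can change coordinates, keeping the boundary coordinates, so that the center is $\{y_\Lambda=0\}$ for a nonempty index set $\Lambda$. The entries of $\Phi$ lie in the ideal generated by $y_\Lambda$. Hence

$$|h-a|=O(\|ty_\Lambda\|).$$

By genericity, $y_\Lambda\neq0$ on members of both ultrafilters. Lemma 5.1, applied with $q=ty_\Lambda$, shows that $y_\Lambda/\|y_\Lambda\|$ has the same limit $\omega$ along $\alpha$ and $\beta$.

Choose $j\in\Lambda$ with $\omega_j\ne0$ and put

$$\widehat y_j=\operatorname{sgn}(\omega_j)\,y_j,\qquad \widehat y_i=\frac{y_i}{\widehat y_j}-\frac{\omega_i}{|\omega_j|}\quad(i\in\Lambda\setminus\{j\}),\qquad \widehat y_i=y_i\quad(i\notin\Lambda).$$

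These are coordinates at a real point of the blow-up. The components of the new divisor through that point have the indices

$$\widehat J=\{j\}\cup(J\setminus\Lambda)\cup\{i\in J\cap\Lambda\mid\omega_i=0\}.$$

Since $\omega_i\ge0$ for $i\in J\cap\Lambda$, the new orthant near $0$ maps homeomorphically onto an open subset of the old one. Along both ultrafilters, $\widehat y\to0$ and the coordinates indexed by $\widehat J$ are positive.

Set $\widehat t=t\widehat y_j$ and $\widehat\Phi=\Phi/\widehat y_j$. Each of $\widehat t$ and $\widehat t\,\widehat y_i$ is $t$ times a polynomial in $y$. By (11), we have a new chart carrying $\alpha$ and $\beta$. The entries of $\widehat\Phi$ generate the next ideal, and (12) persists because $\widehat t\,\widehat\Phi=t\Phi$.

After finitely many steps the ideal is the unit ideal, so the last matrix is nonzero at $0$. Let $m$ be the product of the factors $\widehat y_j$, expressed in the last coordinates. At least one step occurred because $\Phi(0)=0$, so $m(0)=0$. □

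We shall use the following nonlinear form of (4) on a chart:

$$X^TN=0,\qquad NY=0,\qquad X^T(\partial_zN)Y=1\qquad\text{at }(y,z(y)), \tag{13}$$

where $X=X(y)$ and $Y=Y(y)$ are bounded.

**Lemma 5.3.** *Let $z(y)$ be continuous and bounded on $O_\delta$. Suppose that (13) holds, where $N(y,z)$ is analytic near $\{0\}\times\mathbb R$ and $N(0,z)$ is affine in $z$. Then $z(y)$ has a limit as $y\to0$ in $O_\delta$.*

**Proof.** Each $O_\delta$ is connected, so the set of cluster values $\bigcap_\delta\overline{z(O_\delta)}$ is a nonempty interval. Passing to subsequences in (13) shows that every cluster value satisfies (4) for the constant pencil $N(0,\cdot)$. By Lemma 2.1(a) the interval has finitely many points, so it is a single point. □

**Proposition 5.1.** *Every pair $(\alpha,\beta)$ is settled.*

**Proof.** Suppose that $(\alpha,\beta)$ is not settled. By a *stage* we mean a chart carrying $\alpha$ and $\beta$, a function $a\in\mathcal G$, and a matrix $N(y,z)$ of Nash germs at $(0,0)$, such that

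$$z(y):=\frac{h-a}{t}\to0\quad\text{as }y\to0\text{ in }O_\delta$$

and (13) holds. The last equation in (13) forces $N$ to have at least one row and one column. We construct a stage, and then show that every stage yields one with a smaller matrix. This is a contradiction.

*Step 1: a first stage.* By (4), $h(u)=-X^TM(u)Y=O(\|(1,u)\|)$. Lemma 5.1 shows that $(1,u)/\|(1,u)\|$ has a common limit $(\omega_0,\dots,\omega_d)$ along $\alpha$ and $\beta$.

If $\omega_0>0$, take $t=1$, $y_i=u_i-\omega_i/\omega_0$ and $J=\emptyset$. If $\omega_0=0$, choose $j$ with $\omega_j\ne0$ and take

$$t=\operatorname{sgn}(\omega_j)u_j,\qquad y_j=\frac1t,\qquad y_i=\frac{u_i}{t}-\frac{\omega_i}{|\omega_j|}\quad(i\ne j),\qquad J=\{j\}.$$

In both cases $t$ and the $ty_i$ are affine in $u$, and we obtain a chart carrying $\alpha$ and $\beta$.

The matrix $N(y,z)=M(u)/t+zE$ is affine in $(y,z)$. The function $h/t$ is bounded and continuous, and satisfies (13). By Lemma 5.3 it has a limit $\lambda$. Taking $a=\lambda t$ and translating $z$ gives a stage.

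*Step 2: reduction when $N(0,0)\ne0$.* Permute rows and columns so that the scalar entry $N_{11}$ is nonzero at $(0,0)$. The Schur complement

$$\widehat N=N_{22}-N_{21}N_{12}/N_{11}$$

is a matrix of Nash germs. At $(y,z(y))$, Eq. (13) gives $X_1=-X_2^TN_{21}/N_{11}$ and $Y_1=-N_{12}Y_2/N_{11}$. Hence $X_2^T\widehat N=0$ and $\widehat NY_2=0$. Differentiating the formula for $\widehat N$ gives

$$X_2^T(\partial_z\widehat N)Y_2=X_2^T(\partial_zN_{22})Y_2+X_2^T(\partial_zN_{21})Y_1+X_1(\partial_zN_{12})Y_2+X_1(\partial_zN_{11})Y_1=1.$$

We obtain a stage with one row and one column fewer.

*Step 3: reduction when $N(0,0)=0$.* Since $X$ and $Y$ are bounded, (13) implies that $\partial_zN_{pq}(0,0)\neq0$ for some entry $(p,q)$. The implicit function theorem gives a Nash germ $\zeta$ with $\zeta(0)=0$ and $N_{pq}(y,\zeta(y))=0$. By (11) we may replace $a$ by $a+t\zeta$ and translate $z$. Thus we can write

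$$N(y,z)=\Phi(y)+zK(y,z),\qquad \Phi(0)=0,\qquad\Phi_{pq}\equiv0,\qquad K_{pq}(0,0)\ne0.$$

The difference $K-\partial_zN$ tends to zero at $(0,0)$. Hence (13) gives

$$0=X^TNY=X^T\Phi(y)Y+z(y)\,(1+o(1)).$$

Therefore $|z(y)|\le C\|\Phi(y)\|$, which is (12). If $\Phi\equiv0$, then $h=a$ on the chart and the pair is settled. So $\Phi\not\equiv0$, and Lemma 5.2 applies.

On the new chart, $\widetilde z=z/m=(h-a)/\widetilde t$ is continuous and bounded. It satisfies (13), with the same vectors $X,Y$, for

$$\widetilde N(\widetilde y,\widetilde z)=\frac{N(\psi(\widetilde y),m\widetilde z)}{m}=\widetilde\Phi(\widetilde y)+\widetilde z\,K(\psi(\widetilde y),m\widetilde z).$$

Since $m(0)=0$, this matrix is analytic near $\{0\}\times\mathbb R$, and

$$\widetilde N(0,\widetilde z)=\widetilde\Phi(0)+\widetilde zK(0,0).$$

By Lemma 5.3, $\widetilde z$ has a limit $\lambda$. If $\lambda=0$, then $\widetilde N(0,\lambda)=\widetilde\Phi(0)\ne0$. If $\lambda\neq0$, the $(p,q)$ entry of $\widetilde N(0,\lambda)$ is $\lambda K_{pq}(0,0)\ne0$.

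Replacing $a$ by $a+\lambda\widetilde t$ and translating $\widetilde z$ therefore gives a stage of the same size to which Step 2 applies. □

**Proof of Theorem 2.1, 3 ⇒ 4.** Let $h$ be a component of $f$. For each pair, choose $g_{\alpha\beta}\in\mathcal G$ with $g_{\alpha\beta}\ge h$ on a set $U_{\alpha\beta}\in\alpha$ and $g_{\alpha\beta}\le h$ on a set $V_{\alpha\beta}\in\beta$.

Fix $\alpha$. By Lemma 2.2, finitely many $V_{\alpha\beta}$ have dense union. Let $g_\alpha\in\mathcal G$ be the minimum of the corresponding functions. By continuity, $g_\alpha\le h$ everywhere. Equality holds on the intersection $U_\alpha\in\alpha$ of the corresponding sets $U_{\alpha\beta}$.

Finitely many $U_\alpha$ have dense union. The maximum of the corresponding $g_\alpha$ equals $h$ on that union, and hence everywhere. So $h\in\mathcal G$. Pair the components and apply Lemma 4.1(c). □

## 6. The singular value condition and the generalized Newton method

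We first give the converse to the singular value condition.

**Theorem 6.1.** *Consider (1) over an admissible cone, and fix $\theta\in(0,\pi/2)$ and $\varepsilon\in(0,1/3)$. The equation is well posed if and only if there are matrices $\widehat B,Q,C$, independent of $b$, with $\|\widehat B\|<\varepsilon$ and the following property. For every $b$, the solution set of (1) is $\{C\xi^*\}$, where $\xi^*$ solves*

$$\xi+\widehat B|\xi|=Qb \tag{14}$$

*over a fixed finite power of $\mathcal L_\theta^3$.*

*In that case, for every $b$ and every $\xi^0$, the generalized Newton iteration*

$$\xi^{k+1}=(I+\widehat BV_k)^{-1}Qb,$$

*where $V_k$ is any element of the Clarke Jacobian of $|\cdot|$ at $\xi^k$, is well defined. It satisfies*

$$\|\xi^{k+1}-\xi^*\|\le\frac{2\varepsilon}{1-\varepsilon}\,\|\xi^k-\xi^*\|,$$

*and its convergence is ultimately quadratic.*

**Proof.** The solution of (14) is a Lipschitz function of $b$, which proves sufficiency.

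Conversely, let (1) be well posed with solution $x(b)$. Theorem 2.1 represents $x(b)$ by an equation $\xi+\widehat B|\xi|=Qb+b_0$. Since $x(b)=x(\lambda b)/\lambda$ for $\lambda>0$, the same output is obtained with $b_0/\lambda$ in place of $b_0$. Letting $\lambda\to\infty$ gives (14).

The convergence argument is the standard one; compare [16,18]. Nonexpansiveness gives $\|V_k\|\le1$, and positive homogeneity gives $V_k\xi^k=|\xi^k|$. Thus $I+\widehat BV_k$ is invertible, and

$$(I+\widehat BV_k)(\xi^{k+1}-\xi^*)=\widehat B\big(|\xi^*|-|\xi^k|+V_k(\xi^k-\xi^*)\big).$$

The vector in parentheses on the right has norm at most $2\|\xi^k-\xi^*\|$, which proves the linear estimate.

That vector vanishes in every block where $\xi^*$ is zero. Near a nonzero block, the absolute value is a continuous selection of at most three smooth maps, so it is strongly semismooth. The vector is therefore $O(\|\xi^k-\xi^*\|^2)$. □

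There is a local version for nonlinear equations. Its hypothesis is Lipschitz solvability under perturbation of the right-hand side, the property underlying Robinson's strong regularity [20].

**Corollary 6.1.** *Let $F$ be polynomial and the cone admissible. Suppose that for each $u=(u_1,u_2)$ in a box $\Omega$, the system $F(u_1,x,|x|)=u_2$ of $n$ equations has exactly one solution $x(u)$ in a fixed box of $\mathbb R^n$. If $x(\cdot)$ is Lipschitz, then it is the restriction to $\Omega$ of a map satisfying the conditions of Theorem 2.1.*

**Proof.** The map $x(\cdot)$ is semialgebraic. Apply Proposition 3.1 and Lemma 2.1(c). □

**Corollary 6.2.** *The conditions of Theorem 2.1 hold for:*

(a) *the ordered eigenvalues of a real symmetric matrix, and its projection onto the positive semidefinite cone;*

(b) *every continuous function on $\mathbb R^d$ that agrees at each point with one of finitely many functions satisfying those conditions;*

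(c) *a suitable extension to $\mathbb R^d$ of any continuous function on a box that agrees at each point with one of finitely many polynomials.*

**Proof.** (a) For the eigenvalues of a symmetric matrix $u$, take $M(u)=-u$, $E=I$, and let $X=Y$ be a unit eigenvector. The projection is the block $x_2$ of the solution of the well-posed triangular system $x_1=u$, $2x_2-x_1-|x_1|=0$.

(b) This is Lemma 2.1(b).

(c) On a box, polynomials are $u$-regular at every generic ultrafilter. Apply Lemmas 3.3, 2.2 and 2.1. □

Part (a) is consistent with Fawzi's theorem [5]. It describes the graph of the projection by a nonconvex equation, and does not give a convex lift of the cone.

The eigenvalue criterion also detects maps that have no representation.

**Example 6.1.** On $[-1,1]^2$ let

$$h(u)=\frac{u_2^5}{u_1^{10}+u_2^4},\qquad h(0)=0.$$

This function is smooth away from $0$ and has bounded gradient. It is directionally differentiable at $0$, and

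$$h-\langle\nabla h,u\rangle=-\tfrac35u_1\partial_1h=O(|u_1|^{5/2}).$$

So $h$ is Lipschitz, semialgebraic and strongly semismooth. We show that it is not the restriction of any function represented by a well-posed equation over an admissible cone.

Suppose that (4) holds, and write $M(u)=M(u_1,0)+u_2M_2$. For small $\tau>0$ consider $u=(\tau,w\tau^{5/2})$ with $w\in(1,2)$. Choose $X,Y$ semialgebraically in $w$, and take a value of $w$ at which they are continuous. For a neighboring value, marked by primes, (4) gives

$$X^T\big((u_2-u_2')M_2+(h-h')E\big)Y'=0.$$

Passing to the limit yields $\partial_2h=-X^TM_2Y$, and hence

$$h-u_2\partial_2h=-X^TM(\tau,0)Y. \tag{15}$$

By (4), both $X^TM(\tau,0)$ and $M(\tau,0)Y$ are $O(\tau^{5/2})$. Put $M(\tau,0)$ in Smith normal form over the ring of convergent power series in $\tau$. A diagonal entry $\tau^k$ contributes to (15) a term that is both $O(\tau^k)$ and $O(\tau^{5-k})$. Since $k$ is an integer, the right-hand side of (15) is $O(\tau^3)$.

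The left-hand side equals $-4\tau^{5/2}w^5/(1+w^4)^2$. This is a contradiction as $\tau\to0$.

## 7. Conclusions

When auxiliary variables are allowed, three hypotheses on a CCAVE describe the same class of maps: Lipschitz unique solvability, the singular value condition, and an arbitrarily small singular value ratio. This class consists of the continuous maps whose components are uniformly conditioned eigenvalues. It does not depend on the angle of the cones, and semidefinite factors do not enlarge it.

The proof uses compactness and resolution of singularities. It bounds neither the number of cones nor the norms of $Q$ and $C$, so Theorem 6.1 is a structural result and gives no complexity estimate. Finding small lifts for particular families of problems is a separate question.
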